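# SAMPLE AVERAGE APPROXIMATION OF STOCHASTIC VARIATIONAL INEQUALITIES: EXPLICIT EXPONENTIAL BOUNDS, SHARP FOR MONOTONE PROBLEMS AT HIGH ACCURACY

Claude

*Autonomous unpublished manuscript*

We study sample average approximation (SAA), under iid sampling, of a stochastic variational inequality in $\mathbb R^n$ whose mapping may be discontinuous or set-valued. Suppose that the sampled mappings are monotone, the noise has a subexponential envelope of size $\sigma$, and the solution set has diameter at most $D$ and a local error bound with modulus $\alpha$. For $n\ge3$ and small $\epsilon$ and $\eta$, we determine, up to absolute constants, the worst-case sample size that brings all SAA solutions within $\epsilon$ of the solution set with probability $1-\eta$. It is $(\alpha\sigma/\epsilon)^2(n_*+\log(1/\eta))$, where $n_*=\log n$ if $D=0$ and $n_*=n\log(2+D/(\alpha\sigma))$ if $D>0$. No modulus of continuity and no bound on the feasible set enters. With explicit extra factors, the upper bounds extend to nonmonotone mappings satisfying a one-sided Lipschitz-type condition.

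Keywords: Stochastic variational inequality; sample average approximation; exponential convergence; error bound; sample complexity.

## 1. Introduction

We study the stochastic variational inequality problem of finding $x\in\mathcal K$ with

$$0\in\Phi(x):=\hat F(x)+\mathcal N_{\mathcal K}(x),\qquad \hat F(x):=\mathbb E[F(x,\xi)]. \tag{1.1}$$

Here $\mathcal K\subset\mathbb R^n$ is closed and convex, $\mathcal N_{\mathcal K}$ is its normal cone, and $\xi$ is a random vector. We allow $F$ to be set-valued, in which case $\hat F(x)$ is the set of means of integrable selections. Throughout, $F(\cdot,\xi)$ and $\hat F$ are upper semicontinuous on $\mathcal K$ with nonempty compact convex values. This includes continuous single-valued mappings. The solution set $X^*$ is assumed nonempty, with diameter at most $D<\infty$.

Given an iid sample $\xi^1,\dots,\xi^N$, the *SAA problem* is

$$0\in\hat F^N(x)+\mathcal N_{\mathcal K}(x),\qquad \hat F^N(x):=\frac1N\sum_{j=1}^NF(x,\xi^j). \tag{1.2}$$

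Xu (2010, Theorems 2.1 and 2.2) showed that its solutions satisfy

$$\mathrm{Prob}\{d(x^N,X^*)\ge\epsilon\}\le\hat c(\epsilon)e^{-N\hat\beta(\epsilon)}. \tag{1.3}$$

He assumed that $x^N$ stays in a compact set, that $F$ is Hölder continuous there, and that its values and Hölder modulus have finite moment generating functions near zero. Under metric regularity, he expressed $\hat c$ and $\hat\beta$ through the constants of a uniform law for $\hat F^N$. The covering argument behind that law calls for a sample size of order $\epsilon^{-2}n\log(1/\epsilon)$. Chen *et al.* (2019) take the same route for two-stage problems. Chaining and localization improve such estimates (see Oliveira and Thompson, 2023, for stochastic programs), but the results still depend on a modulus of continuity.

Without a modulus, the uniform law can fail, even for subdifferentials of convex functions (Tian and Royset, 2025). The graphs still converge, at the rate $\sqrt{n/N}$ up to logarithms. See Davis and Drusvyatskiy (2022) for weakly convex functions and Areces *et al.* (2026a) for monotone mappings. Areces *et al.* (2026b) obtain a residual of order $\sqrt{n/N}$ by regularizing and randomly tilting (1.2). Combined with an error bound, these results again lead to at least $n/\epsilon^2$ samples. A better dependence on $n$ is known under strong monotonicity or regularization (Zhao *et al.*, 2024; Liu and Tong, 2024). It is also known for convex minimization, where Carmon *et al.* (2024) moved $n$ into a term of order $1/\epsilon$, up to a logarithm.

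We improve (1.3) in three ways. Let $\alpha$ be the error bound modulus, let $\sigma$ be the subexponential size of the noise, and let $\delta=\epsilon/(\alpha\sigma)\le1$.

(a) For monotone $F(\cdot,\xi)$, we prove (1.3) for all $N$ with
$$\hat\beta=c\delta^2,\qquad \hat c=\big(2+D/(\alpha\sigma)\big)^{Cn}.$$
The factor $\hat c$ does not depend on $\epsilon$. Neither continuity of $F$ nor boundedness of $x^N$ is assumed.

(b) If moreover the solution is unique, as it is under metric regularity, and $\delta\le n^{-3}$, then $\hat c=(2n)^C$. The leading term of the sample size thus involves $\log n$ instead of $n$, without strong monotonicity or a gradient structure.

(c) For $n\ge3$ and small $\epsilon$, the values of $\hat\beta$ and $\log\hat c$ in (a), when $D>0$, and in (b) are optimal up to absolute factors.

Theorem 2.1 gives the upper bounds under a one-sided condition which also admits nonmonotone mappings, including Xu's Hölder class on a compact $\mathcal K$. Unlike Xu, we treat only iid sampling. Optimality is proved only for monotone problems, and it concerns the worst solution of (1.2), not other methods.

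The proofs exclude false solutions by testing at nearby points, as in Minty (1962). From Carmon *et al.* (2024) we take the idea that a nonnegative remainder with small mean has small variance. Here this idea shows that the noise is almost skew-symmetric on the set of approximate solutions. The new steps turn that property into an entropy bound free of $\epsilon$, and into a reduction to matrix concentration.

Our notation is as follows. We write $d(x,A)$ for Euclidean distance and $\mathbb D(A,B)=\sup_{x\in A}d(x,B)$. We put $\mathbb E_Nh=N^{-1}\sum_jh(\xi^j)$, $\Delta_Nh=\mathbb E_Nh-\mathbb Eh$ and $\|h\|_1=\mathbb E|h|$. The letters $c,C$ denote positive absolute constants which may change from line to line. Upper bounds on probabilities hold for outer probability.

## 2. Convergence Analysis of the SAA Problem

### 2.1. *Assumptions and tools*

**Assumption 2.1.** Let $0<\epsilon\le r\le\infty$ and $\mathcal X=\{x\in\mathcal K:d(x,X^*)\le3r\}$. There are $\alpha,\sigma>0$ with $\epsilon\le\alpha\sigma$, a constant $\kappa\ge0$, and a function $\chi(\xi)\ge0$ with $\mathbb Ee^{\chi}\le2$, such that for all $x,x'\in\mathcal X$:

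(a) $d(x,X^*)\le\alpha\,d(0,\Phi(x))$ whenever $d(x,X^*)\ge\epsilon/2$;

(b) $\mathbb D(F(x,\xi),\hat F(x))\le\sigma\chi(\xi)$ for all $\xi$, and for each $f\in\hat F(x)$ there is a centered random vector $Z(\xi)$ with $\|Z\|\le\sigma\chi$ and $f+Z(\xi)\in F(x,\xi)$ w.p.1;

(c) for all $\xi$, $f\in F(x,\xi)$ and $f'\in F(x',\xi)$,
$$(f-f')^T(x-x')\ge-\chi(\xi)\Big(\kappa\|x-x'\|+\frac{\epsilon}{32\alpha}\Big)\|x-x'\|.$$

For single-valued $F$, condition (b) says that $\|F(x,\xi)-\hat F(x)\|\le\sigma\chi(\xi)$. For monotone $F(\cdot,\xi)$, condition (c) holds with $\kappa=0$. In that case metric regularity of $\Phi$ at a solution gives $D=0$ and (a) for small $r$ (Dontchev and Rockafellar, 2014, Chapter 3).

If $\mathcal K$ is compact and Xu's Assumption 2.2 holds on it, then Assumption 2.1 holds for every $\epsilon$, with $r=\infty$ and with $\alpha,\kappa$ depending on $\epsilon$. To see this, let $\chi$ be a small multiple of the sum of the Hölder modulus and $\sup_x\|F(x,\xi)-\hat F(x)\|$, which gives (b). Compactness gives (a). For (c), take the Hölder exponent $\gamma\le1$ and use $t^\gamma\le a^\gamma+a^{\gamma-1}t$ with small $a$.

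Put $\delta=\epsilon/(\alpha\sigma)$, $\lambda=1+\alpha\kappa$ and

$$N_1=\frac n{\delta^2}\log\Big(2+\alpha\kappa+\frac D{\alpha\sigma}+\frac{\kappa D^2}{\sigma\epsilon}\Big),\qquad
N_2=\frac{\lambda^2\log(2n)}{\delta^2}+\frac{\lambda^3}{\delta}\Big(n\log\frac{en\lambda}\delta\Big)^{5/2}. \tag{2.1}$$

Let $N_*=\min\{N_1,N_2\}$ if $D\le\epsilon$, and $N_*=N_1$ otherwise.

**Until the end of the proof of Proposition 2.1, we rescale $x$ and $F$ so that $\epsilon=\sigma=1$.** This leaves $\delta,\lambda,N_1,N_2$ unchanged. It gives $\alpha=1/\delta$, $\kappa\le\lambda\delta$ and
$$N_1=n\Lambda/\delta^2,\qquad \Lambda:=\log(1+\lambda+D\delta+\kappa D^2).$$
Note that $\mathbb E\chi\le1$, $\mathbb E\chi^2\le2$ and $\mathrm{Prob}\{\mathbb E_N\chi>1\}\le(2/e)^N$.

We use two forms of Bernstein's inequality. If $\mathcal H$ is a finite class with $|h|\le b$ and $\mathbb Eh^2\le s^2$, and $H\ge\log(2|\mathcal H|)$, then

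$$\mathbb E\max_{h\in\mathcal H}|\Delta_Nh|\le C\big(s\sqrt{H/N}+bH/N\big) \tag{2.2}$$

(Boucheron *et al.*, 2013, Chapter 2). If $Y(\xi)$ is an $n\times n$ matrix with $\|Y\|\le b$, $\mathbb EY^TY\preceq s^2I$ and $\mathbb EYY^T\preceq s^2I$, then

$$\mathbb E\|\Delta_NY\|\le C\big(s\sqrt{\log(2n)/N}+b\log(2n)/N\big) \tag{2.3}$$

in the operator norm (Tropp, 2015, Theorem 6.1.1).

Let $\tau=2\log(128/\delta)$ and $\mathcal R(\mathcal G)=\mathbb E\max_{g\in\mathcal G}|\Delta_N(g1_{\chi\le\tau})|$.

**Lemma 2.1.** *Let $\mathcal G$ be a finite class of centered functions with $|g|\le\chi$. If $U\ge\delta$ and $\mathcal R(\mathcal G)\le U/16$, then*
$$\mathrm{Prob}\Big\{\max_{g\in\mathcal G}|\mathbb E_Ng|\ge U/4\Big\}\le e^{-cN\min\{U,4\}^2}.$$

**Proof.** Let $V=\max_g|\mathbb E_Ng|$. Since $\mathbb E[\chi1_{\chi>\tau}]\le2e^{-\tau/2}=\delta/64$, we have $\mathbb EV\le U/16+\delta/32\le U/8$. As in Yurinskii (1976), the $j$th Doob martingale difference of $NV$ is at most $\chi(\xi^j)+\mathbb E\chi$ in absolute value. The martingale Bernstein inequality therefore gives $\mathrm{Prob}\{V\ge\mathbb EV+s\}\le e^{-cNs^2}$ for $0\le s\le1$. Take $s=\min\{U,4\}/8$. □

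### 2.2. *The noise at approximate solutions*

A *marked point* is a point $w\in\mathcal X$ together with a vector $v_w=f+\nu$, where $f\in\hat F(w)$ and $\nu\in\mathcal N_{\mathcal K}(w)$, and a noise $Z_w$ attached to $f$ by (b). The same point may carry different marks. For marked points put
$$\psi(w,w')=(Z_w-Z_{w'})^T(w-w').$$

**Lemma 2.2.** *Any two marked points satisfy*
$$\|\psi(w,w')\|_1\le2\big(\|v_w\|+\|v_{w'}\|+\delta+\kappa\|w-w'\|\big)\|w-w'\|.$$

**Proof.** By (c) and monotonicity of $\mathcal N_{\mathcal K}$,
$$\psi(w,w')\ge-(v_w-v_{w'})^T(w-w')-\chi\,(\kappa\|w-w'\|+\delta)\|w-w'\|.$$
Since $\psi$ is centered, $\|\psi\|_1$ is twice the mean of its negative part. □

Let $A=\{x\in\mathcal K:1\le d(x,X^*)\le2\}$ and $G_t=(1-t)\hat F+t\hat F^N$. We call $x'\in A$ *spurious* if
$$d(0,G_t(x')+\mathcal N_{\mathcal K}(x'))\le\delta/32\quad\text{for some }t\in[0,1].$$

**Lemma 2.3.** *For $x\in A$ and $0<\rho\le1/(32\lambda)$ there is a marked point $y$, not depending on the sample, with*
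$$\|x-y\|=\rho,\qquad v_y=u\,(x-y)/\rho,\qquad u\ge\delta/2.$$
*Put $g=Z_y^T(x-y)/\rho$. W.p.1, if $\mathbb E_N\chi\le1$ and some spurious point lies within $\delta\rho/32$ of $x$, then $|\mathbb E_Ng|\ge u/2$ and $u\le2$.*

**Proof.** The variational inequality for $\hat F$ on the compact convex set $\{y\in\mathcal K:\|y-x\|\le\rho\}$ has a solution $y$ (Browder, 1968). The sum rule for normal cones gives $\mu(x-y)\in\Phi(y)$, where $\mu\ge0$ and $\mu=0$ unless $\|x-y\|=\rho$. By (a), $d(0,\Phi(y))\ge\delta/2$. This proves the first claim.

Let $x'$ be the spurious point and $t$ its parameter. We have $v_y+t\mathbb E_NZ_y\in G_t(y)+\mathcal N_{\mathcal K}(y)$. Since $\mathbb E\chi\le1$ and $\mathbb E_N\chi\le1$, the mapping $G_t+\mathcal N_{\mathcal K}$ satisfies (c) with $1$ in place of $\chi$. Hence
$$(v_y+t\mathbb E_NZ_y)^T(x'-y)\le\big(\delta/16+\kappa\|x'-y\|\big)\|x'-y\|.$$
Now $\|x'-y\|\le33\rho/32$, $\kappa\rho\le\delta/32$ and $\|\mathbb E_NZ_y\|\le1$. Replacing $x'$ by $x$ on the left and dividing by $\rho$, we get
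$$u+t\mathbb E_Ng\le\frac\delta{10}+\frac\delta{32}(u+1)\le\frac u2.$$
Thus $u/2\le|\mathbb E_Ng|\le\mathbb E_N\chi\le1$. □

The next lemma shows that an almost skew-symmetric field concentrates like a random matrix.

**Lemma 2.4.** *Let $W$ be a finite family of points of $\mathbb R^n$ of norm at most $4$. Let $\varphi_w(\xi)$, $w\in W$, be random vectors with $\|\varphi_w\|\le2\tau$ and $\mathbb E\|\varphi_w\|^2\le8$. Suppose that $b(w,w'):=\varphi_w^Tw'+\varphi_{w'}^Tw$ satisfies $\mathbb E\,b(w,w')^2\le s^2$ for all $w,w'$. Then, with $H=\log(2n|W|^2)$,*
$$\mathbb E\max_{w,w'}|\Delta_N(\varphi_w^Tw')|\le C\sqrt{\frac{(1+n^2s^2)\log(2n)+ns^2H}N}+\frac{C\tau\sqrt n\,H}N.$$

**Proof.** After projecting onto the span of $W$, we may assume that $W$ spans $\mathbb R^n$. By Kiefer and Wolfowitz (1960), there is a probability $\pi$ on $W$ such that $\Sigma=\sum_z\pi_zzz^T$ is invertible and $w^T\Sigma^{-1}w\le n$ on $W$. Define
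$$B=\Sigma^{-1}\sum_z\pi_zz\varphi_z^T,\qquad q_w=Bw+\varphi_w=\Sigma^{-1}\sum_z\pi_zb(w,z)z.$$
Then $\Sigma(B+B^T)\Sigma=\sum_{z,z'}\pi_z\pi_{z'}b(z,z')zz'^T$. The coordinates of $z\mapsto\Sigma^{-1/2}z$ are orthonormal in $L^2(\pi)$, so Bessel's inequality yields
$$\|\Sigma^{1/2}q_w\|^2\le\sum_z\pi_zb(w,z)^2,\qquad\|\Sigma^{1/2}B\|\le2\tau,$$
$$\|\Sigma^{1/2}(B+B^T)\Sigma^{1/2}\|^2\le\sum_{z,z'}\pi_z\pi_{z'}b(z,z')^2.$$

Write $\varphi_w^Tw'=q_w^Tw'-w'^TBw$. The first term is bounded by $16\tau\sqrt n$ and has second moment at most $ns^2$. By (2.2), it contributes at most $C(s\sqrt{nH/N}+\tau\sqrt nH/N)$.

For the second term let $\Gamma=(I+\Sigma^{-1}/n)^{-1}$. Then $\Gamma\preceq I$, $\Gamma\preceq n\Sigma$ and $w^T\Gamma^{-1}w\le17$ on $W$. The bounds above give
$$\mathbb E\|\Gamma^{1/2}Bw\|^2\le16+2ns^2,\qquad\mathbb E\|\Gamma^{1/2}(B+B^T)w\|^2\le n^2s^2.$$
Put $a=1+n^2s^2$ and
$$S=a\Gamma^{-1}+\mathbb E[B^T\Gamma B+B\Gamma B^T],\qquad Y=S^{-1/2}BS^{-1/2}.$$
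Then $w^TSw\le Ca$ on $W$, so $|w'^T(\Delta_NB)w|\le Ca\|\Delta_NY\|$. From $S^{-1}\preceq\Gamma/a$ we obtain
$$\mathbb EY^TY\preceq I/a,\qquad\mathbb EYY^T\preceq I/a,\qquad\|Y\|\le\|\Gamma^{1/2}B\Gamma^{1/2}\|/a\le2\tau\sqrt n/a.$$
By (2.3), the second term contributes at most $C(\sqrt{a\log(2n)/N}+\tau\sqrt n\log(2n)/N)$. □

### 2.3. *Exponential rate of convergence*

**Proposition 2.1.** *Let Assumption 2.1 hold. There is an absolute constant $C_0$ such that, for $N\ge C_0N_*$, a spurious point exists with probability at most $Ce^{-cN\delta^2}$.*

**Proof.** Since $(2/e)^N\le e^{-cN\delta^2}$, it suffices to exclude spurious points on the event $\mathbb E_N\chi\le1$. Let $L=\lceil\log_2(64/\delta)\rceil$ and $\rho_k=2^{-k}/(32\lambda)$ for $0\le k\le2L$. Choose a net $A_0\subset A$ of mesh $\delta\rho_{2L}/32$. As $A$ lies in a ball of radius $D+2$, we can arrange that

$$\log|A_0|\le Cn\log\big(e\lambda(D+1)/\delta\big)\le Cn(L+\Lambda). \tag{2.4}$$

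For $x\in A_0$, let $y_k(x)$, $u_k(x)$ and $g_{k,x}$ be given by Lemma 2.3 with $\rho=\rho_k$. If a spurious point exists, then some $x\in A_0$ satisfies

$$u_k(x)\le2\quad\text{and}\quad|\mathbb E_Ng_{k,x}|\ge u_k(x)/2\qquad\text{for all }0\le k\le2L. \tag{2.5}$$

We bound the probability of (2.5) in two cases.

**Case 1: $N\ge C_0N_1$.**

*Step 1: choice of scale.* Discard those $x\in A_0$ for which some $u_k(x)>2$. For each remaining $x$, choose $k$ maximizing $2^{-k}u_k(x)$, and define $m$ by $2^{m-1}\delta\le u_k(x)<2^m\delta$. Since $2\ge u_k(x)\ge2^ku_0(x)\ge2^{k-1}\delta$, we have $0\le k\le m\le L$. Moreover,

$$u_{k+j}(x)\le2^ju_k(x)\qquad(0\le j\le L). \tag{2.6}$$

Fix a pair $(m,k)$ that occurs, and consider only the points $x$ assigned to it. Write
$$U=2^m\delta\le4,\quad\rho=\rho_k,\quad h_x=(x-y_k(x))/\rho,\quad g_x=g_{k,x},$$
and let $\mathcal G$ be the class of these $g_x$. For such points, (2.5) implies $|\mathbb E_Ng_x|\ge U/4$.

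*Step 2: entropy.* Let $J$ be the largest integer with $4^{-J}\ge U/4$, so that $0\le J\le L$. We claim that for $0\le j\le J$ and $\omega=2^{-j}$, the class $\mathcal G$ has a $C\omega$-net $\mathcal G_j\subset\mathcal G$ in $\|\cdot\|_1$ with

$$\log|\mathcal G_j|\le Cn(j+m+\Lambda). \tag{2.7}$$

Let $R=\min\{\omega^2\rho/U,\sqrt{\omega\rho/\kappa}\}$, the second entry being $\infty$ if $\kappa=0$. Since $\omega^2\ge U/4$ and $\kappa\rho\le U/32\le\omega$, we have $\rho\le4R$. Split the points $x$ into at most $(1+2(D+2)/R)^n$ cells of diameter at most $2R$. From $1/\rho\le32\lambda2^m$ we get
$$(D+2)/R\le32\lambda4^m\omega^{-2}(D+2)(\delta+\sqrt\kappa).$$
Hence the logarithm of the number of cells is at most $Cn(j+m+\Lambda)$.

Fix a cell. Its marked points $y_k(x)$ and $y_{k+j}(x)$ lie within $10R$ of each other. By (2.6), they satisfy $\|v_w\|\le U/\omega$. For any two of them, Lemma 2.2 gives

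$$\|\psi(w,w')\|_1\le C(UR/\omega+\kappa R^2)\le C\omega\rho. \tag{2.8}$$

Let $P$ be the family of the points $y_k(x)$ of this cell, and let $Q=\operatorname{conv}(P-P)$. Take $x$ in the cell and write $y=y_k(x)$, $z=y_{k+j}(x)$. Every $w\in P$ satisfies the identity

$$Z_w^T(z-y)=\big[Z_y^T(w-y)-Z_z^T(w-z)\big]+\psi(w,y)-\psi(w,z). \tag{2.9}$$

The bracket is affine in $w$, with slope $Z_y-Z_z$. The left side has $L^1$ norm at most $2\rho$. So by (2.8), the bracket has $L^1$ norm at most $C\rho$ on $P$. Taking differences and convex combinations, we find that
$$\|(Z_y-Z_z)^Tp\|_1\le C\rho\qquad\text{for all }p\in Q.$$

Now let $x'$ be in the same cell and $y'=y_k(x')$. Suppose that $y'-y\in2\omega Q$ and $\|h_{x'}-h_x\|\le2\omega$. Subtracting (2.9) at $w=y$ from (2.9) at $w=y'$ gives $\|(Z_{y'}-Z_y)^T(z-y)\|_1\le C\omega\rho$. Since $\|x-z\|=\omega\rho$ and
$$g_{x'}-g_x=Z_{y'}^T(h_{x'}-h_x)+\rho^{-1}(Z_{y'}-Z_y)^T\big[(x-z)+(z-y)\big],$$
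we obtain $\|g_{x'}-g_x\|_1\le C\omega$.

The family $P$ lies in a translate of the symmetric convex set $Q$, and the $h_x$ are unit vectors. By the volumetric covering bound, the cell splits into at most $(3/\omega)^{2n}$ parts, within each of which both suppositions hold. One representative from each part gives (2.7).

*Step 3: chaining.* Put $\mathcal G_{J+1}=\mathcal G$. Since $L\le2J+m+7$, estimate (2.4) extends (2.7) to $j=J+1$. Any difference $h$ of two members of $\mathcal G$ satisfies
$$\mathbb Eh^2\le\|h\|_1^{1/2}(\mathbb E|h|^3)^{1/2}\le C\|h\|_1^{1/2}.$$
Write each $g\in\mathcal G$ as a telescoping sum of its approximations in $\mathcal G_0,\dots,\mathcal G_{J+1}$, and apply (2.2) at each level. As $J,m,\tau\le CL$,
$$\mathcal R(\mathcal G)\le C\sum_{j=0}^{J+1}\Big(2^{-j/4}\sqrt{\frac{n(j+m+\Lambda)}N}+\frac{\tau n(j+m+\Lambda)}N\Big)\le C\sqrt{\frac{n(m+\Lambda)}N}+\frac{CL^3n\Lambda}N.$$
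We have $N\delta^2\ge C_0n\Lambda$ and $\delta L^3\le C$. The right side is therefore at most $CC_0^{-1/2}\delta\sqrt{m+1}$, which is below $U/16$ for large $C_0$. By Lemma 2.1, the probability of (2.5) is at most
$$\sum_{m\ge0}(m+1)e^{-cN4^m\delta^2}\le Ce^{-cN\delta^2}.$$

**Case 2: $D\le1$ and $N\ge C_0N_2$.**

Translate so that $0\in X^*$, and mark this point with $v_0=0$. Put $\ell=\log(en\lambda/\delta)$ and $U=\delta\sqrt{n\ell}$. Then $\log|A_0|\le Cn\ell$ and $\tau\le C\ell$.

Let $\mathcal G'$ consist of the $g_{k,x}$ with $k\in\{0,L\}$ and $u_k(x)>U$. By (2.2),
$$\mathcal R(\mathcal G')\le C\big(\sqrt{n\ell/N}+n\ell^2/N\big)\le U/16.$$
By Lemma 2.1, outside an event of probability $e^{-cN\delta^2}$, only points of
$$A_1=\{x\in A_0:u_0(x)\le U,\ u_L(x)\le U\}$$
can satisfy (2.5).

Let $W$ consist of the marked points $y_0(x)$ and $y_L(x)$, $x\in A_1$. They have norm at most $4$. Put $\varphi_w=(Z_w-Z_0)1_{\chi\le\tau}$. In the notation of Lemma 2.4,
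$$b(w,w')=\big[\psi(w,0)+\psi(w',0)-\psi(w,w')\big]1_{\chi\le\tau}.$$
Lemma 2.2 gives $\|b\|_1\le C(U+\lambda\delta)$, and $|b|\le16\tau$. So Lemma 2.4 applies with $s^2=C\lambda\delta\sqrt n\,\ell^{3/2}$ and $H\le Cn\ell$.

For $x\in A_1$, $y=y_0(x)$ and $z=y_L(x)$, we have on $\{\chi\le\tau\}$
$$g_{0,x}=\frac{\varphi_y^Tz-\varphi_y^Ty}{\rho_0}+\frac{Z_0^T(z-y)}{\rho_0}+\frac{Z_y^T(x-z)}{\rho_0}.$$
Let $\mathcal G''=\{g_{0,x}:x\in A_1\}$. The last term is at most $\delta\chi/64$ in absolute value, so it contributes at most $\delta/32$ to $\mathcal R(\mathcal G'')$. The middle term contributes at most $2\mathbb E\|\Delta_N(Z_01_{\chi\le\tau})\|\le C/\sqrt N$. Applying Lemma 2.4 to the first term, we get
$$\mathcal R(\mathcal G'')\le\frac\delta{32}+C\lambda\Big(\sqrt{\frac{\log(2n)+\lambda\delta(n\ell)^{5/2}}N}+\frac{n^{3/2}\ell^2}N\Big)\le\frac\delta{16}$$
for large $C_0$. By Lemma 2.1, outside another event of probability $e^{-cN\delta^2}$, we have $|\mathbb E_Ng_{0,x}|<\delta/4\le u_0(x)/2$ on $A_1$. This excludes (2.5). □

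We now return to the original units.

**Theorem 2.1.** *Let Assumption 2.1 hold and let $N\ge C_0N_*$.*

(i) *The probability that (1.2) has a solution $x$ with $\epsilon\le d(x,X^*)\le r$ is at most*
$$C\exp\Big(-\frac{cN\epsilon^2}{\alpha^2\sigma^2}\Big). \tag{2.10}$$

(ii) *Suppose that $F(\cdot,\xi)$ is monotone on $\mathcal K$ for every $\xi$, so that one may take $\kappa=0$ and $r=\epsilon$. Then, outside an event of probability at most (2.10), problem (1.2) is solvable and all its solutions satisfy $d(x,X^*)<\epsilon$.*

**Proof.** Part (i). Suppose that $\mathbb E_N\chi\le1$. By (b) and convexity of $\hat F(x)$, a solution $x\in\mathcal X$ of (1.2) has $d(0,\Phi(x))\le\sigma$. If $\epsilon\le d(x,X^*)\le r$, then (a) gives $d(x,X^*)\le\alpha\sigma$. Hence $\epsilon_i\le d(x,X^*)\le2\epsilon_i$ for some $\epsilon_i=2^i\epsilon\le\min\{r,\alpha\sigma\}$, $i\ge0$.

Assumption 2.1 remains valid for $\epsilon_i$, and $N_*$ is nonincreasing in $\epsilon$. Proposition 2.1 thus bounds the probability by
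$$(2/e)^N+\sum_{i\ge0}Ce^{-cN4^i\delta^2}\le Ce^{-cN\delta^2}.$$

Part (ii). Suppose that there is no spurious point. Let $x^0\in X^*$, $x^1\in\mathcal K$ and $\theta>0$. For $t\in[0,1]$, the strongly monotone problem
$$0\in G_t(z)+\mathcal N_{\mathcal K}(z)+\theta\big(z-(1-t)x^0-tx^1\big)$$
has a unique solution $z_t$, and $z_0=x^0$. For fixed $s$, the point $z_s$ solves the problem at $t$ with residual $O(|t-s|)$. By strong monotonicity, $t\mapsto z_t$ is continuous.

The set $\{x\in\mathcal K:\epsilon\le d(x,X^*)\le2\epsilon\}$ is bounded. So for small $\theta$, any $z_t$ in it would be spurious. Therefore $d(z_1,X^*)<\epsilon$.

If $x^1$ solves (1.2), then $z_1=x^1$, which proves the distance bound. For existence, take $x^1=x^0$ and let $\theta\downarrow0$. The points $z_1$ stay bounded, and each cluster point solves (1.2), because $\hat F^N+\mathcal N_{\mathcal K}$ has a closed graph. □

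The restriction on $N$ disappears if the factor $C$ in (2.10) is replaced by $C\exp(C\delta^2N_*)$. When $\kappa=0$, we have $\delta^2N_1=n\log(2+D/(\alpha\sigma))$. If also $\delta\le n^{-3}$, then $\delta^2N_2\le C\log(2n)$. This proves statements (a) and (b) of the Introduction. We do not claim that the power $5/2$ in the lower-order term of $N_2$ is optimal.

### 2.4. *Sharpness*

Fix $n,\alpha,\sigma,D,\epsilon$. Consider all problems covered by Theorem 2.1(ii) with these parameters. Let $p_N$ be the supremum, over these problems, of the probability that (1.2) has a solution at distance at least $\epsilon$ from $X^*$.

**Theorem 2.2.** *Let $n\ge3$ and $\delta\le1/32$. Assume one of the following:*

- *$D=0$ and $\delta\le n^{-3}$, in which case put $n_*=\log n$;*
- *$D\ge2\epsilon\sqrt n$, in which case put $n_*=n\log(2+D/(\alpha\sigma))$.*

*Then for all $N\ge1$,*
$$c\min\{1,e^{cn_*-CN\delta^2}\}\le p_N\le Ce^{Cn_*-cN\delta^2}.$$
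*In particular, for $\eta$ below an absolute constant, a sample size of order $\delta^{-2}(n_*+\log(1/\eta))$ is necessary and sufficient for $p_N\le\eta$.*

**Proof.** The upper bound follows from Theorem 2.1. For the lower bound we give three continuous single-valued examples. Each satisfies (a) and (b) on all of $\mathcal K$, with $\chi\equiv1/2$.

Below, $\zeta$ and the $\zeta_i$ are independent uniform signs. We use the binomial estimate $\mathrm{Prob}\{\mathbb E_N\zeta\le-a\}\ge ce^{-CNa^2}$ for $0\le a\le1$ (see, e.g., Montgomery-Smith, 1990). By independence it implies

$$\mathrm{Prob}\Big\{\min_{i\le m}\mathbb E_N\zeta_i\le-a\Big\}\ge c\min\{1,me^{-CNa^2}\}. \tag{2.11}$$

*Example 1: $D=0$.* Scale so that $\epsilon=\sigma=1$. Let $m=\lfloor n/2\rfloor$ and $\mathcal K=\{x\in\mathbb R_+^{2m}:\|x\|\le1\}$, any remaining coordinate being fixed at zero. On the $i$th pair of coordinates $(p,q)$, define $F$ by
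$$(2\delta+\zeta_i/2)(q,-p)+2\delta(0,q).$$
This mapping is monotone, and its noise has norm at most $1/2$.

The mean is $2\delta(q,q-p)$. Checking the interior and the two edges of the quadrant shows that its residual there is at least $\delta\|(p,q)\|$. The normal to the ball cannot reduce the residual, since $x^T\hat F(x)\ge0$ and normals to the orthant at $x$ are orthogonal to $x$. So $X^*=\{0\}$ and (a) holds with $\alpha=1/\delta$.

If $\mathbb E_N\zeta_i\le-4\delta$, then the point with $i$th pair $(1,0)$ and all other coordinates zero solves (1.2). Apply (2.11).

*Example 2: $2\epsilon\sqrt n\le D<32\alpha\sigma$.* Scale so that $\alpha=\sigma=1$ and $\epsilon=\delta$. Let $m=n-2$, let $I$ be uniform on $\{1,\dots,m\}$ and independent of $\zeta$, and put $h(x,\xi)=\zeta x_I/(4\delta)$. Define
$$\mathcal K=\{(x,s,y):x\in[-\delta,\delta]^m,\ s^2+y^2\le\delta^2\},\qquad F=(y\nabla_xh,\ y,\ -s-h).$$
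This mapping is linear and skew-symmetric, with noise at most $1/2$ and mean $(0,y,-s)$. Its mean residual is $\|(s,y)\|$. So $X^*=[-\delta,\delta]^m\times\{(0,0)\}$, which has diameter at most $D$, and (a) holds.

Put $V_i=\sum_j\zeta^j1_{I^j=i}$ and $\Theta=N^{-1}\sum_i|V_i|$. If $\Theta\ge4\delta$, then $\mathbb E_Nh(x,\cdot)=-\delta$ for some $x$ in the cube. The point $(x,\delta,0)$ then solves (1.2), at distance $\epsilon$ from $X^*$.

We have $\mathbb EV_i^2=N/m$ and $\mathbb EV_i^4\le N/m+3(N/m)^2$. Hölder's inequality gives
$$\mathbb E\Theta\ge\tfrac12\min\{1,\sqrt{m/N}\},\qquad\mathbb E\Theta^2\le\min\{1,m/N\}.$$
If $N\delta^2\le m/256$, the Paley–Zygmund inequality yields $\mathrm{Prob}\{\Theta\ge4\delta\}\ge1/16$. Otherwise, $\Theta\ge|\mathbb E_N\zeta|$ gives the lower bound
$$ce^{-CN\delta^2}\ge ce^{m/256-(C+1)N\delta^2}.$$
Since $n_*\le Cm$ in this case, the claim follows.

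*Example 3: $D\ge32\alpha\sigma$.* We place independent noise on disjoint spherical caps, following Feldman (2016). Scale as in Example 2 and let $R=D/2$. Lifting a packing of the unit ball of $\mathbb R^{n-2}$ to the sphere gives $m\ge(R/8)^{(n-2)/2}$ unit vectors $z_i\in\mathbb R^{n-1}$, at mutual distance at least $\sqrt{8/R}$.

Put $t_i(x)=(z_i^Tx-R+1)_+$. If $\|x\|\le R$ and $t_i(x)>0$, then $\|x-Rz_i\|^2<2R$. So at most one $t_i(x)$ is positive. With $a=4\delta$, define
$$h(x,\xi)=-1+\sum_i(1+a+\zeta_i/8)\,t_i(x)^2,\qquad F=(y\nabla_xh,\ y-h)$$
on $\mathcal K=\{(x,y):\|x\|\le R,\ 0\le y\le1\}$. This is the monotone mapping of the convex-concave function $yh-y^2/2$, and its noise is at most $1/2$. Let $\hat h=\mathbb Eh$. Every $(x,0)\in\mathcal K$ with $\hat h(x)\le0$ solves (1.1).

We check that $(x,y)$ lies within $\varrho:=d(0,\Phi(x,y))$ of such a point. The last coordinate gives $|y-\hat h(x)_+|\le\varrho$, which settles the case $\hat h(x)\le0$. Otherwise $t_i(x)>t_*:=(1+a)^{-1/2}$ for some $i$. As $z_i^Tx>0$, the other coordinates give $2y\le\varrho$, and hence $\hat h(x)\le3\varrho/2$. The point $x-(t_i(x)-t_*)z_i$ is feasible and is a zero of $\hat h$, and $t_i(x)-t_*\le\hat h(x)/2$. The distance is thus at most $\varrho\sqrt{1/4+9/16}\le\varrho$. This identifies $X^*$, whose diameter is at most $D$, and proves (a).

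The point $(Rz_i,0)$ is at distance at least $1-t_*\ge a/4=\epsilon$ from $X^*$. It solves (1.2) whenever $\mathbb E_N\zeta_i\le-32\delta$. Since $\log m\ge cn_*$, estimate (2.11) completes the proof. □

## 3. Stochastic Complementarity Problems

For $\mathcal K=\mathbb R^n_+$ and single-valued $\hat F$, problem (1.1) reads

$$x\ge0,\qquad\hat F(x)\ge0,\qquad x^T\hat F(x)=0. \tag{3.1}$$

If the mean is piecewise affine, the error bound is automatic, however irregular the sampled mappings are.

**Corollary 3.1.** *Let each $F(\cdot,\xi)$ be monotone and let $\hat F$ be continuous and piecewise affine. Suppose that $X^*$ is nonempty with diameter $D<\infty$, and that Assumption 2.1(b) holds near $X^*$ with $\mathbb Ee^\chi\le2$. Then there is an $\alpha$ such that, for each $\eta\in(0,1/2)$ and all large $N$, the following holds with probability at least $1-\eta$. The solution set $X^N$ of (1.2) is nonempty, and*
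$$\mathbb D(X^N,X^*)\le C\alpha\sigma\sqrt{\frac{n_*+\log(1/\eta)}N}.$$
*Here $n_*=n\log(2+D/(\alpha\sigma))$, or $n_*=\log(2n)$ if the solution is unique.*

**Proof.** The mapping $\Phi$ is polyhedral. By Robinson (1981), there are $\alpha,r_0>0$ such that $d(x,X^*)\le\alpha d(0,\Phi(x))$ whenever $d(0,\Phi(x))\le r_0$. The same inequality then holds whenever $d(x,X^*)\le\alpha r_0$. Apply Theorem 2.1(ii) with $\epsilon$ equal to the displayed bound, which tends to zero as $N\to\infty$. □

## 4. Application to Nonsmooth Programs with Stochastic Constraints

Consider the program

$$\min_{x\in X}\ \mathbb E[f_0(x,\xi)]\quad\text{s.t.}\quad\mathbb E[f_i(x,\xi)]\le0,\quad i=1,\dots,m, \tag{4.1}$$

where $X\subset\mathbb R^k$ is closed and convex. Each $f_i(\cdot,\xi)$ is finite and convex on $\mathbb R^k$, and each $f_i(x,\cdot)$ is integrable. Expectation and subdifferentiation then commute (Rockafellar and Wets, 1982). So the KKT system of (4.1) is (1.1) with $n=k+m$, $\mathcal K=X\times\mathbb R^m_+$ and the monotone mapping

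$$F(x,\mu,\xi)=\Big(\partial_xf_0(x,\xi)+\sum_{i=1}^m\mu_i\partial_xf_i(x,\xi)\Big)\times\{-(f_1,\dots,f_m)(x,\xi)\}.$$

Xu (2010, Theorem 4.1) treats possibly nonconvex programs with Lipschitz gradients. In the convex case we need no differentiability.

**Corollary 4.1.** *Suppose that (4.1) has a unique KKT pair $z^*$. On the set $\{z\in\mathcal K:\|z-z^*\|\le3r\}$, suppose that $\|z-z^*\|\le\alpha d(0,\Phi(z))$ and that all elements of $F(z,\xi)$ have norm at most $M(\xi)$, where $\mathbb Ee^{2M/\sigma}\le2$. Let $0<\epsilon\le\min\{r,\alpha\sigma n^{-3}\}$, $0<\eta<1/2$ and*
$$N\ge C\,\frac{\alpha^2\sigma^2}{\epsilon^2}\log\frac{2n}\eta.$$
*Then, with probability at least $1-\eta$, the sample average program has a KKT pair, and all its KKT pairs lie within $\epsilon$ of $z^*$.*

**Proof.** Put $\chi=(M+\mathbb EM)/\sigma$. Jensen's inequality gives $\mathbb Ee^\chi\le2$, and Assumption 2.1 holds with $\kappa=0$ and $D=0$. Apply Theorem 2.1(ii), using $\delta^2N_2\le C\log(2n)$. □
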